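# Tight Rates and Nonconvergent Iterates for Manifold Sampling on Piecewise Linear Compositions of Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the convergence theorem for the manifold sampling algorithm of Khan, Larson, and Wild can be strengthened. The algorithm minimizes $f\triangleq\psi+h\circ F$ with $h$ piecewise linear and possibly nonconvex. If $\psi$ and $F$ are real-analytic and the initial level set is bounded, we show that the objective values approach their limit at the rate $O(1/k)$ and that the first $k$ steps have total length $O(\log k)$. Neither bound can be improved. For every parameter setting that enlarges the radius after a successful step, we give an $\ell_1$ problem with three polynomial residuals in three variables on which both orders are attained and the iterates accumulate at every point of a circle of weak sharp minimizers. This happens with exact linear models and exact subproblem solutions, for an open set of starting points and radii, and for every permitted choice of generators. If each iteration starts from the active generators only, the rate $1/k$ is also attained on a convex problem in the plane with a unique, sharp minimizer.

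## 1 Introduction

We study the minimization over $\mathbb R^n$ of

$$f(x)\triangleq\psi(x)+h(F(x)),\tag{1}$$

where $\psi$ and $F\colon\mathbb R^n\to\mathbb R^p$ are smooth and $h$ is piecewise linear. Manifold sampling is a trust-region method for (1). It was introduced for $h=\|\cdot\|_1$ in [11] and extended to general piecewise linear $h$ by Khan, Larson, and Wild [8]. Their convergence theorem concerns the stationarity of cluster points. They leave rates open and suggest that a deterministic rate would need every manifold that meets the trust region to be known [8, Section 6].

For analytic data one might expect much more. Smooth trust-region methods then have convergent iterates under standard safeguards [1], as do many nonsmooth descent methods [2, 4]. On a sharp, weakly convex function, even the subgradient method with Polyak's step size converges locally at a linear rate [6].

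Manifold sampling behaves differently. Our main example (Theorem 5.1) is a polynomial $\ell_1$ problem whose objective grows linearly with the distance from a circle. Given exact gradients and linear models, the algorithm winds around this circle forever, with an objective gap of order $1/k$. The example applies whenever successful steps enlarge the radius, and it covers the parameter values used in [8]. Two further examples (Theorem 5.2) give the same rate at a unique, sharp minimizer when each iteration starts from the active generators only. One is convex. The other has coefficients that stay bounded as the algorithm's acceptability test is tightened.

These lower bounds are exact. Theorem 4.1 proves the rate $O(1/k)$ for every analytic instance of (1) with a bounded level set. It needs no convexity of $h$, no growth condition, and no knowledge of undiscovered manifolds. Its constants depend on the problem and the run.

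The closest rate result we know is due to Kong and Lewis [9, Theorem 3.2]. They obtain a gap of $O(\log s/s)$ after $s$ calls to an exact Goldstein subgradient oracle, provided a certain modulus grows linearly at the minimizer. Our proof ends with the same scalar recursion as theirs. Gebken [7] bounds the distance from approximately critical points to a minimizer under growth and semismoothness conditions. Nonconvergent iterates are known for the Frank–Wolfe method [3], and Ríos-Zertuche [15] constructs a subgradient sequence that accumulates on a circle. The objectives in those examples are assembled from infinitely many pieces, whereas ours has polynomial residuals of degree at most four.

Section 2 fixes notation and assumptions, and Section 3 describes the algorithm. Section 4 proves the upper bounds. Section 5 constructs the examples, and Section 6 discusses their scope.

## 2 Background

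Unmarked norms are Euclidean, $\mathcal B(x;\Delta)$ is a closed ball, and $\mathbf{co}$ denotes the convex hull. We write $\alpha=\Theta(\beta)$ when $\alpha/\beta$ stays between two positive constants.

### 2.1 Problems and models

The function $h$ is continuous and agrees at each point with one of finitely many affine *selection functions* $h_i(z)=\langle a_i,z\rangle+b_i$. It is therefore Lipschitz continuous. An index $i$ is *active* at $z$ if $h_i(z)=h(z)$. It is *essentially active*, written $i\in I_h^e(z)$, if $z$ lies in the closure of the interior of $\{h_i=h\}$. We call $f_i\triangleq\psi+h_i\circ F$ a *piece* of $f$.

**Assumption 1.** *The functions $\psi$ and $F$ are real-analytic on $\mathbb R^n$, and $\mathcal L\triangleq\{x:f(x)\le f(x^0)\}$ is bounded.*

**Assumption 2.** *The models $M_k$ of $F$ are fully linear: for some $\kappa$ independent of $k$,*

$$\|F-M_k\|\le\kappa\Delta_k^2\quad\text{and}\quad\|\nabla F-\nabla M_k\|\le\kappa\Delta_k\qquad\text{on }\mathcal B(x^k;\Delta_k).$$

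The columns of $\nabla F$ and $\nabla M_k$ are the gradients of the components.

### 2.2 The Łojasiewicz inequality

If $\varphi$ is real-analytic near a point $\bar y$ of a Euclidean space, then $|\varphi-\varphi(\bar y)|^\theta\le C\|\nabla\varphi\|$ near $\bar y$ for some $C$ and some $\theta\in(0,1)$ [14]. Now let $\varphi$ be analytic near a compact set $\mathcal K$, and let $\alpha\in\mathbb R$. Covering $\mathcal K\cap\{\varphi=\alpha\}$ by finitely many such neighborhoods gives $\epsilon,C>0$ with

$$|\varphi(y)-\alpha|\le C\|\nabla\varphi(y)\|\qquad\text{whenever }y\in\mathcal K\text{ and }|\varphi(y)-\alpha|\le\epsilon.\tag{2}$$

## 3 Algorithmic Framework

### 3.1 The algorithm

We restate [8, Algorithm 1] in terms of index sets. Its parameters are $\eta_1,\kappa_{\rm d},\gamma_{\rm dec}\in(0,1)$, $\eta_2>0$, $\gamma_{\rm inc}\ge1$, and $\Delta_{\max}>0$. It starts from a point $x^0$ and a radius $\Delta_0\in(0,\Delta_{\max}]$.

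**Algorithm 1** (iteration $k$).

1. Build $M_k$. Choose an index set $I$ with
$$I_h^e(F(x^k))\subseteq I\subseteq\bigcup_{y\in\mathcal B(x^k;\Delta_k)}I_h^e(F(y)).$$
The *generator* of an index $i$ is $\nabla\psi(x^k)+\nabla M_k(x^k)a_i$.

2. Let $g$ be the shortest vector in the convex hull of the generators of $I$. If $\Delta_k\ge\eta_2\|g\|$, the iteration is *unacceptable*; go to Step 5.

3. Compute $s\in\mathcal B(0;\Delta_k)$ by approximately minimizing the master model, a combination of the component models with gradient $g$. Choose $j$ with
$$f_j(x^k)\le f(x^k),\qquad f_j(x^k+s)\ge f(x^k+s).\tag{3}$$
If the generator of $j$ is new, add $j$ to $I$ and return to Step 2.

4. Replace $(s,j)$ if necessary so that it satisfies both (3) and
$$\mathrm{pred}\triangleq\psi(x^k)-\psi(x^k+s)+\langle M_k(x^k)-M_k(x^k+s),a_j\rangle\ge\tfrac{\kappa_{\rm d}}2\|g\|\Delta_k.\tag{4}$$
Set $\rho_k\triangleq(f_j(x^k)-f_j(x^k+s))/\mathrm{pred}$.

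5. If Step 4 was reached and $\rho_k>\eta_1$, the iteration is *successful*: set $x^{k+1}=x^k+s$ and $\Delta_{k+1}=\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}$. Otherwise set $x^{k+1}=x^k$ and $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.

Let $I_k$ and $g^k$ be the final values of $I$ and $g$. Inequality (4) is the form taken by [8, (7)] on acceptable iterations; see [8, (11)]. The model may also be refreshed inside the loop in [8]. This does not affect Section 4, since every generator remains within $O(\Delta_k)$ of the corresponding $\nabla f_i(x^k)$.

### 3.2 The linear variant

Our examples have $\psi=0$ and leave no freedom in the choice of the step.

**Definition 1.** *In the* linear variant *of Algorithm 1, the model $M_k$ is affine, is fixed during iteration $k$, and satisfies*

$$M_k(x^k)=F(x^k),\qquad\|\nabla M_k-\nabla F(x^k)\|\le\kappa_0\Delta_k^2$$

*for a fixed $\kappa_0\ge0$. Every trial step is the exact minimizer $s=-\Delta_kg/\|g\|$ of the linear master model.*

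This includes derivative-free models built by central differences with spacing $\Delta_k$. With exact gradients and $I=I_h^e(F(x^k))$ in Step 1, it is the method MS4PL-1-grad of [8].

Two observations will be used throughout Section 5.

- Since $g$ is the projection of the origin onto the hull of the generators,
$$\langle\nabla M_k\,a_i,s\rangle\le-\Delta_k\|g\|\qquad\text{for all }i\in I.\tag{5}$$
Thus (4) holds, and no replacement occurs in Step 4.
- If $h$ is the maximum of its selection functions, then (3) holds exactly when $j$ is active at $F(x^k+s)$.

## 4 Analysis of the Convergence Rate

Assumptions 1 and 2 hold throughout this section. Constants may depend on the problem and the run, but not on $k$.

### 4.1 Preliminaries

The first two estimates below are from [8, Lemmas 4 and 5]. The potential $\Phi_k$ is a standard device; see, for example, [5].

**Lemma 1.** *The values $f(x^k)$ are nonincreasing and have a finite limit $f_\infty$. With $r_k\triangleq f(x^k)-f_\infty$, there are $c_1,c_2,C_1,\mu>0$ such that*

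1. *$r_k-r_{k+1}\ge c_1\|g^k\|\Delta_k$ on successful iterations;*
2. *$\|g^k\|\le C_1\Delta_k$ on unsuccessful iterations;*
3. *$\Phi_k\triangleq r_k+\mu\Delta_k^2$ satisfies $\Phi_k-\Phi_{k+1}\ge c_2\Delta_k^2$ on all iterations.*

*In particular, $\Delta_k\to0$.*

*Proof.* Inequalities (3) and (4) give the first estimate with $c_1=\eta_1\kappa_{\rm d}/2$. Hence the iterates stay in the compact set $\mathcal L$, and $f_\infty$ is finite.

The second estimate is immediate on unacceptable iterations. On the others, the numerator and denominator of $\rho_k$ differ by at most $2\kappa\|a_j\|\Delta_k^2$. Thus $\rho_k\le\eta_1$ implies
$$1-\eta_1\le\frac{4\kappa\|a_j\|\Delta_k}{\kappa_{\rm d}\|g^k\|}.$$

Take $\mu=c_1/(2\eta_2\gamma_{\rm inc}^2)$. A successful iteration has $\|g^k\|>\Delta_k/\eta_2$ and lowers $\Phi_k$ by at least $c_1\Delta_k^2/(2\eta_2)$. An unsuccessful one lowers it by $\mu(1-\gamma_{\rm dec}^2)\Delta_k^2$. Since $\Phi_k>0$, the series $\sum\Delta_k^2$ converges. □

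The vector $g^k$ can be much shorter than every subgradient of $f$ at $x^k$. We therefore apply (2) to a function that has the convex weights as extra variables. This lifting is used for maxima of polynomials by Li, Mordukhovich, and Phạm [13].

**Lemma 2.** *There is $C_2$ such that $r_k\le C_2\Delta_k$ for all $k$.*

*Proof.* For each $i\in I_k$, the function $f_i-f$ vanishes somewhere in $\mathcal B(x^k;\Delta_k)$. This follows either from Step 1 or from (3) and the intermediate value theorem. By Lipschitz continuity,

$$|f_i(x^k)-f(x^k)|=O(\Delta_k)\qquad\text{for all }i\in I_k.\tag{6}$$

For each nonempty index set $I$, define the analytic function
$$L_I(x,\lambda)\triangleq\sum_{i\in I}\lambda_if_i(x)$$
on the affine space where $\sum_i\lambda_i=1$. Let $\lambda^k$ be the convex weights that define $g^k$, and evaluate $L_{I_k}$ at $(x^k,\lambda^k)$.

By (6), its value is $f_\infty+r_k+O(\Delta_k)$, which tends to $f_\infty$. By Assumption 2, its gradient in $x$ is $g^k+O(\Delta_k)$. Its gradient in $\lambda$ is the projection of $(f_i(x^k)-f(x^k))_{i\in I_k}$ onto the vectors with zero sum, and so is $O(\Delta_k)$.

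Apply (2) with $\alpha=f_\infty$ to each of the finitely many functions $L_I$, on the product of $\mathcal L$ and the unit simplex. For all $k$ beyond some $k_0$, we obtain
$$r_k=O(\|g^k\|+\Delta_k).$$

By Lemma 1, the ratio $r_{k+1}/\Delta_{k+1}$ is therefore bounded over the unsuccessful iterations $k\ge k_0$. A successful iteration cannot increase $r_k/\Delta_k$. Hence this ratio is bounded along the whole sequence. □

### 4.2 Upper bounds

**Theorem 4.1.** *Under Assumptions 1 and 2, every run of Algorithm 1 satisfies*

$$f(x^k)-f_\infty=O(1/k),\qquad\sum_{j<k}\|x^{j+1}-x^j\|=O(\log k),\qquad\min_{j\le k}\,(\Delta_j+\|g^j\|)=O(1/k).$$

*Proof.* Lemma 2 gives $\Phi_k\le(C_2+\mu\Delta_{\max})\Delta_k$. By Lemma 1, $\Phi_k-\Phi_{k+1}\ge c_3\Phi_k^2$ for some $c_3>0$. Thus $1/\Phi_{k+1}-1/\Phi_k\ge c_3$, and $r_k\le\Phi_k=O(1/k)$.

Summing the third estimate of Lemma 1 gives a constant $A$ with

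$$\sum_{j\ge k}\Delta_j^2\le\frac{A^2}{2k}\qquad(k\ge1).\tag{7}$$

By the Cauchy–Schwarz inequality, $\sum_{k\le j<2k}\Delta_j\le A$. Adding over dyadic blocks proves the second claim.

For the third claim, let $\mathcal J\triangleq\{j:k\le j<2k,\ \Delta_j\le A/k\}$. By (7), $|\mathcal J|\ge k/2$. If some unsuccessful $j\in[k,2k)$ has $\Delta_j\le A/(\gamma_{\rm dec}k)$, then $\Delta_j+\|g^j\|=O(1/k)$ by Lemma 1.

Otherwise, a radius that exceeds $A/k$ stays above $A/k$ for the rest of the block. Then $\mathcal J$ is an initial segment of the block, and all its iterations are successful. Hence
$$c_1\Delta_k\sum_{j\in\mathcal J}\|g^j\|\le r_k\le C_2\Delta_k,$$
so some $j\in\mathcal J$ has $\|g^j\|=O(1/k)$. □

## 5 Examples Attaining the Bounds

Each example has an open set of states $(x,\Delta)$ that the algorithm cannot leave. The argument proceeds as follows.

- **Lemma 3** converts such invariance into exact rates.
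- **Lemma 4** identifies the minimizers of the $\ell_1$ example.
- **Lemma 5** computes one iteration on that example.
- **Lemma 6** proves invariance, which yields **Theorem 5.1**.
- **Lemma 7** computes one iteration near a unique minimizer, which leads to **Theorem 5.2**.

We abbreviate $\gamma\triangleq\gamma_{\rm dec}$ and mark quantities after one iteration with a superscript $+$. In each example a variable $u\in(0,\bar u)$ measures the distance to the solution set. The constants in $O(u^m)$ and $\Theta(u^m)$ depend only on the problem, the algorithmic parameters, and $\kappa_0$. The threshold $\bar u$ is chosen last. It is small enough for the finitely many inequalities below to hold and for the cap $\Delta_{\max}$ to be inactive.

**Lemma 3.** *Suppose that a run has associated numbers $u_k>0$ with $\Delta_k=\Theta(u_k)$. Suppose that $u_{k+1}=u_k$ on unsuccessful iterations, and that $u_k-u_{k+1}=\Theta(u_k^2)$ and $u_{k+1}\ge u_k/2$ on successful ones. Then $u_k$ and $\Delta_k$ are $\Theta(1/k)$, and the sum of $\Delta_j$ over successful $j<k$ is $\Theta(\log k)$.*

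*Proof.* Each unsuccessful iteration multiplies $\Delta_k/u_k$ by $\gamma$, so the number of consecutive unsuccessful iterations is bounded. Each successful iteration increases $1/u_k$ by $\Theta(1)$. The claims follow. □

### 5.1 A circle of cluster points

Assume $\gamma_{\rm inc}>1$. Set $\delta\triangleq\gamma/50$, and choose $\Lambda$ so that

$$G\triangleq\frac{\eta_2\Lambda}4\ge\frac{36}{\gamma\delta^2}.\tag{8}$$

For $x\in\mathbb R^3$, define

$$u\triangleq\frac{1-x_1^2-x_2^2}2,\qquad v\triangleq x_3,\qquad q\triangleq\frac{u+\delta v}4+u^2+v^2,$$

$$P_1\triangleq x_1u-x_2v,\qquad P_2\triangleq x_2u+x_1v.$$

The problem is

$$f\triangleq\|F\|_1,\qquad F\triangleq\Lambda\left(P_1,\ P_2,\ 1+\tfrac12P_1+q\right),\tag{9}$$

with the eight sign patterns as selection functions. We identify $\mathbb R^2$ with $\mathbb C$ and write $\zeta\triangleq x_1+\mathrm ix_2$ and $W\triangleq u+\mathrm iv$. Then $P=(P_1,P_2)=\zeta W$. Let $\mathcal S\triangleq\{W=0\}$ be the unit circle in the plane $x_3=0$.

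The construction works as follows. When $\Delta$ is a large multiple of $u$, steps toward $\mathcal S$ overshoot it and reveal new generators. The direction that finally remains is tangent to the level curve of $P$ through $x$. These curves twist around $\mathcal S$, so $q$ has a slope of order $u$ along them. This slope is enough to keep the radius a large multiple of $u$. A successful step then has length of order $u$ but gains only order $u^2$.

**Lemma 4.** *We have $f=\Lambda$ on $\mathcal S$, and on all of $\mathbb R^3$,*

$$f(x)-\Lambda\ge\tfrac\Lambda5|W|\ge\tfrac\Lambda{10}\operatorname{dist}(x,\mathcal S).$$

*Proof.* Since $|u|\ge\frac12\big|1-|\zeta|\big|$, we have $|W|\ge\frac12\operatorname{dist}(x,\mathcal S)$ and $\frac12|\zeta|+|W|\ge\frac12$. Therefore

$$\frac f\Lambda-1\ge\frac{|P|}2+q\ge|W|\left(\frac{|\zeta|}2+|W|-\frac{\sqrt{1+\delta^2}}4\right)\ge\frac{|W|}5.\qquad\square$$

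Near $\mathcal S$ the third residual is positive. There, only four pieces can be active:

$$f_c=\Lambda\big(1+q+\langle c,P\rangle\big),\qquad c\in\mathcal A\triangleq\{-\tfrac12,\tfrac32\}\times\{-1,1\}.$$

For a state with $u>0$, put $\beta\triangleq v/u$, $t\triangleq\delta-\beta$, and $D\triangleq\Delta/u$. With $t_0\triangleq1/(G\delta)<\delta/36$, define

$$\Omega\triangleq\left\{(x,\Delta):\ 0<u<\bar u,\quad t_0<t<\frac\delta2,\quad\frac{\gamma Gt}2<D<\gamma_{\rm inc}G\delta\right\}.$$

This set is open and nonempty. On it, $\delta/2<\beta<\delta$ and $D>\gamma/(2\delta)=25$. In particular, $\Delta=\Theta(u)$.

**Lemma 5.** *Consider an iteration of the linear variant from a state in $\Omega$, with any permitted choices in Steps 1 and 3. Its final vector $g$ satisfies*

$$\eta_2\|g\|=u\,(Gt+O(u)).\tag{10}$$

*The iteration is successful exactly when $\Delta<\eta_2\|g\|$, and in that case*

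$$u^+=u+\Delta v-\tfrac12\Delta^2+O(u^3),\qquad v^+=v-\Delta u+O(u^3),\qquad\zeta^+=\zeta(1+\mathrm i\Delta)+O(u^2).\tag{11}$$

*Proof.* The generator of $c\in\mathcal A$ has the form $\Lambda(\ell+Jc)$, where
$$\ell=\nabla q(x)+O(u^2),\qquad J=[\nabla P_1(x),\nabla P_2(x)]+O(u^2).$$
On $\mathcal S$, the vectors $\nabla u$ and $\nabla v$ are orthonormal, and $dP=\zeta\,dW$ with $|\zeta|=1$. Hence $J^TJ=\mathrm{Id}+O(u)$, and the four generators are distinct.

Write $\ell=J\xi+\ell^\perp$ with $J^T\ell^\perp=0$. Then
$$\|\xi\|\le\tfrac14\sqrt{1+\delta^2}+O(u)<0.251,$$
and the vector $g$ belonging to a nonempty set $I\subseteq\mathcal A$ satisfies

$$\|g\|^2=\Lambda^2\Big(\|\ell^\perp\|^2+\min_{c\in\mathbf{co}(I)}\|J(\xi+c)\|^2\Big).\tag{12}$$

Every side and diagonal of the square with vertex set $\mathcal A$ is at distance at least $1/(2\sqrt2)>0.353$ from the origin. The disk $\mathcal B(0;0.353)$ is therefore either disjoint from $\mathbf{co}(I)$ or contained in it.

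*Case 1: the disk is disjoint from $\mathbf{co}(I)$.* By (12), $\|g\|\ge\Lambda/10$. Since $\Delta=O(u)$, the test in Step 2 is passed. For $c\in I$ we have $\|c\|\le\sqrt{13}/2$, and so $f_c(x)\le\Lambda(1+2.1u)$. By (5) and $\Delta>25u$,

$$f_c(x+s)\le\Lambda(1+2.1u-2.5u)+O(u^2)<\Lambda\le f(x+s).$$

No index of $I$ satisfies (3), so Step 3 enlarges $I$. Since $\mathbf{co}(\mathcal A)$ contains the disk, the loop reaches Case 2, and it then remains there.

*Case 2: the disk is contained in $\mathbf{co}(I)$.* Now $-\xi\in\mathbf{co}(I)$, so $g=\Lambda\ell^\perp$ regardless of $I$. To compute this vector, let

$$X\triangleq(-x_2,x_1,0)+v\nabla u-u\nabla v.$$

Its norm is $1+O(u)$. The directional derivatives along $X$ are

$$\partial_Xu=v+O(u^2),\qquad\partial_Xv=-u,\qquad\partial_X\zeta=\mathrm i\zeta+O(u).$$

Thus $\partial_XW=-\mathrm iW+O(u^2)$, and the product rule gives $\partial_XP=O(u^2)$. It follows that the kernel of $J^T$ is spanned by a unit vector $T=X/\|X\|+O(u^2)$. Moreover,

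$$\langle\ell,T\rangle=\tfrac14(v-\delta u)+O(u^2)=-\tfrac14ut+O(u^2)<0.$$

This proves (10). If $\Delta\ge\eta_2\|g\|$, the iteration is unacceptable. Otherwise the trial step is $s=\Delta T$, and substitution into $u$, $v$, and $\zeta$ gives (11) at the trial point. Any further additions to $I$ leave $g$ and $s$ unchanged.

It remains to check the ratio test. Since $J^Ts=0$, we have $\mathrm{pred}=\|g\|\Delta$ for each of the four pieces. By (11), $W^+=W(1-\mathrm i\Delta)-\frac12\Delta^2+O(u^3)$, and hence

$$P^+=P-\tfrac12\zeta\Delta^2+O(u^3),\qquad q^+=q-\tfrac14ut\Delta-\tfrac18\Delta^2+O(u^3).$$

Let $c$ be active at the trial point. Because $\mathbf{co}(\mathcal A)$ contains $\mathcal B(0;\frac12)$, we have $\langle c,P^+\rangle\ge|P^+|/2$. Also $P^+=u\,(\zeta(1+\mathrm i\beta)+O(u))$, so
$$\langle c,\zeta\rangle\ge\tfrac12-2\delta-O(u)>0.$$
Therefore

$$f_c(x)-f_c(x+s)\ge\|g\|\Delta+\tfrac\Lambda8\Delta^2-O(u^3)\ge\|g\|\Delta.$$

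Thus $\rho\ge1>\eta_1$, and the iteration is successful. □

**Lemma 6.** *The linear variant maps $\Omega$ into itself. On successful iterations, $u-u^+=\Theta(u^2)$.*

*Proof.* On an unsuccessful iteration, $x$ is unchanged and $D\ge Gt-O(u)>Gt/2$. Thus $\gamma Gt/2<D^+<D$, as required.

On a successful iteration, $D\le Gt+O(u)$, and (11) gives

$$\frac{u^+}u=1-\Delta\left(\frac D2-\beta\right)+O(u^2),\qquad t^+=t+\Delta\left(1+\beta^2-\frac{\beta D}2\right)+O(u^2).\tag{13}$$

Since $D/2-\beta>12$, we get $0<u^+<u$ and $u-u^+=\Theta(u^2)$.

Next, $D^+=\gamma_{\rm inc}D(1+O(u))$ and $t^+=t(1+O(u))$. Because $\gamma_{\rm inc}>1$, the lower bound on $D$ is preserved. The upper bound is preserved because $D\le G\delta/2+O(u)$.

Finally, $t$ moves inward near both ends of its interval.

- If $t\le\frac32t_0$, then $\beta D/2\le\frac34+O(u)$. By (13), $t^+>t$.
- If $t\ge\delta/3$, then $\beta t\ge2\delta^2/9$. By (8), $\beta D/2\ge\gamma G\beta t/4\ge2$. By (13), $t^+<t$.

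In all cases $|t^+-t|=O(u)$. Hence $t_0<t^+<\delta/2$. □

**Theorem 5.1.** *Fix any parameters of Algorithm 1 with $\gamma_{\rm inc}>1$ and any $\kappa_0\ge0$, and let $f$ be given by (8) and (9). There is a nonempty open set of pairs $(x^0,\Delta_0)$ from which every run of the linear variant has the whole circle $\mathcal S=\arg\min f$ as its set of cluster points. Moreover,*

$$f(x^k)-\min f=\Theta(1/k),\qquad\sum_{j<k}\|x^{j+1}-x^j\|=\Theta(\log k),\qquad\Delta_k=\Theta(1/k).\tag{14}$$

*Proof.* Start in $\Omega$. On this set $f-\Lambda=\Theta(u)$, by Lemma 4 and local Lipschitz continuity. Successful steps have length $\Delta_k$. Lemmas 3 and 6 therefore give (14) and $\operatorname{dist}(x^k,\mathcal S)\to0$.

By (11), each successful iteration increases the argument of $\zeta$ by $\Delta_k(1+O(u_k))$. These increments are positive, tend to zero, and have an infinite sum. Hence every point of $\mathcal S$ is a cluster point. □

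The implementation in [8] uses $\eta_2=10^4$, $\gamma_{\rm dec}=\frac12$, and $\gamma_{\rm inc}=2$. For these values we may take $\Lambda=400$, which gives

$$F=\big(400P_1,\ \ 400P_2,\ \ 400+200P_1+100u+v+400(u^2+v^2)\big).$$

In this case the radii never exceed $800\Delta_0$. Replacing $F(x)$ by $\tau^2F(x/\tau)$ scales the iterates and radii by $\tau$ and changes no test. The values $\Delta_0=0.1$ and $\Delta_{\max}=10^8$ used in [8] can therefore be matched as well.

### 5.2 A unique, sharp minimizer

The slow rate does not require a continuum of solutions. In this subsection we use the linear variant with exact gradients and with $I=I_h^e(F(x^k))$ in Step 1. The components of $F$ will have degree at most two, so central differences give the same iterates.

Write $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$. Given quadratic forms $Q_1,Q_2$ and a constant $R>2$, define

$$f(x)\triangleq\max\left\{u,\ \ -u+Q_1(x),\ \ -u+Q_2(x),\ \ \frac{\|x\|_\infty}{4R}\right\}.\tag{15}$$

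Here $h$ is the maximum of its coordinates, and the last term supplies $2n$ linear components of $F$. Since $f(0)=0$ and $f(x)\ge\|x\|_\infty/(4R)$, the origin is the unique minimizer and is sharp.

**Lemma 7.** *Suppose that $0<u<\bar u$, $\|y\|\le Ru$, and $2u<\Delta\le Ru$. Then $f(x)=u$, and an iteration from this state selects an index $\sigma\in\{1,2\}$ maximizing $Q_\sigma(u-\Delta,y)$. With $d\triangleq\frac12\nabla_yQ_\sigma(x)$, its final vector $g$ satisfies $\|g\|=(1+O(u))\|d\|$. The iteration is successful exactly when $\Delta<\eta_2\|g\|$, and in that case*

$$u-u^+=\Delta\|g\|=\Theta(u^2),\qquad y^+=y-\Delta\frac d{\|d\|}+O(u^3).$$

*Proof.* Only the first piece is active at $x$. Its gradient is $(1,0)$, which passes the test in Step 2, so the first trial point is $(u-\Delta,y)$. There the first piece is negative and the last term of (15) is at most $u/4$. The two quadratic pieces equal $\Delta-u+O(u^2)$, which exceeds $u/2$. Step 3 therefore adds a quadratic piece with the stated index $\sigma$.

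The two generators are now $(1,0)$ and $(-1+O(u),2d)$, with $d=O(u)$. The shortest vector between them has weights $\frac12+O(u)$. It lies in the interior of the segment, so $\langle g,(1,0)\rangle=\|g\|^2$. Hence
$$g=\big(\|g\|^2,\ (1+O(u))d\big).$$

If $\Delta\ge\eta_2\|g\|$, the iteration is unacceptable. Otherwise $\|g\|=\Theta(u)$, and the step $-\Delta g/\|g\|$ gives the stated formulas. At the new trial point, the first piece equals $u-O(u^2)$, the quadratic pieces are negative, and the last term is at most $u/2$. Only the first piece is active. It belongs to $I$ and is linear, so $\rho=1$. □

**Theorem 5.2.** *Consider the linear variant with exact gradients and with $I=I_h^e(F(x^k))$ in Step 1. In each of the following cases there is a problem of the form (15) for which (14) holds from a nonempty open set of pairs $(x^0,\Delta_0)$.*

*(a) For arbitrary parameters, one may take $n=2$ with every component of $F$ convex.*

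*(b) For arbitrary parameters with $\eta_2\le\frac1{10}$, one may take $n=3$ with every coefficient of $F$ at most $20/\gamma_{\rm dec}$ in absolute value.*

*Proof.* By Lemmas 3 and 7, it suffices to find a nonempty, open, invariant set of states that satisfy the hypotheses of Lemma 7. Successful iterations always preserve $0<u<\bar u$ and $\Delta>2u$.

(a) Write $y=v$. Set $K\triangleq1/(20\eta_2)$, $B\triangleq100/\gamma$, $R\triangleq\gamma_{\rm inc}B$, and

$$Q_1\triangleq K(Bu-v)^2,\qquad Q_2\triangleq K(1+B/4)^2v^2.$$

Consider the states with

$$0<u<\bar u,\qquad0<v<Bu/2,\qquad2u<\Delta<Ru.$$

Comparing the two forms at $(u-\Delta,v)$ shows that $\sigma=1$ implies $v\le4(\Delta-u)$, and that $\sigma=2$ implies $v\ge4(\Delta-u)>2\Delta$.

Suppose that $\sigma=1$. Then $d=-K(Bu-v)<0$ and $Bu/40<\eta_2|d|<Bu/20$. If the iteration is unsuccessful, then $\Delta^+\ge(2.5-O(u))u>2u$. If it is successful, then $\Delta\le(1+O(u))Bu/20$. Hence $\Delta^+<Ru^+$ and
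$$0<v^+\le5\Delta<Bu^+/2.$$

Suppose that $\sigma=2$. Then $\eta_2d=(1+B/4)^2v/20>2\Delta$, so the iteration is successful and $v^+=v-\Delta+O(u^3)$. Since $2u<\Delta<v/2$ and $u^+=u-O(u^2)$, we get $0<v^+<Bu^+/2$. Finally, $\Delta<Bu/4$ gives $\Delta^+<Ru^+$.

(b) Write $y=(v,w)$. Set $K\triangleq10/\gamma$, $R\triangleq(4+2/\eta_2+3\gamma_{\rm inc})K$, and

$$Q_{1,2}\triangleq\pm2vw-2Kuw+\eta_2w^2.$$

With $\omega\triangleq\eta_2w/u$, $\nu\triangleq|v|/u$, and $D\triangleq\Delta/u$, consider the states with

$$0<u<\bar u,\qquad K/4<\omega<2K,\qquad\nu<2\omega,\qquad2<D<3\gamma_{\rm inc}K.$$

Since $w>0$, the selected sign is that of $v$; either sign may occur if $v=0$. Thus $d=(\pm w,ue)$, where $e\triangleq\nu+\omega-K$ satisfies $|e|\le3\omega$. It follows that $w\le\|d\|\le1.05w$ and

$$0.9\,\omega\le\eta_2\|g\|/u\le1.1\,\omega.$$

After an unsuccessful iteration, $D^+\ge0.9\gamma K/4>2$, so the state remains in the set.

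On a successful iteration, $D<1.1\omega$, and so $D^+<3\gamma_{\rm inc}K$. Put $\theta\triangleq Dw/\|d\|$, so that $1.9<\theta<1.1\omega$. Lemma 7 gives

$$\nu^+=|\nu-\theta|+O(u),\qquad\omega^+=\omega-\eta_2^2\,\theta e/\omega+O(u).$$

In particular, $|\omega^+-\omega|\le0.04\,\theta\le0.05\,\omega$. If $\omega\le0.3K$, then $e\le-0.1K$ and $\omega$ increases. If $\omega\ge1.5K$, then $e\ge0.5K$ and $\omega$ decreases. Together these facts give $K/4<\omega^+<2K$.

It remains to bound $\nu^+$. If $\nu\ge\theta$, then
$$\nu^+\le2\omega-\theta+O(u)<2\omega-0.08\,\theta\le2\omega^+.$$
If $\nu<\theta$, then $\nu^+\le1.1\omega+O(u)<1.9\omega\le2\omega^+$. □

## 6 Discussion

All three orders in Theorem 4.1 are attained. The conclusion of [8] about cluster points therefore cannot be upgraded to convergence of the iterates, even for polynomial residuals, the $\ell_1$ loss, and weak sharp minima. Nor do convexity and a unique, sharp minimizer suffice for a rate better than $1/k$. In each example the radius stays comparable to the objective gap, while $g^k$ combines generators without regard to the values of their pieces. These are lower bounds for the algorithm and not for the problems, which are sharp and locally weakly convex, the setting of the linear rates in [6].

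The later method of [12] bounds $\eta_2$ in terms of Lipschitz constants. Theorem 5.2(b) shows that such a restriction would not improve the worst-case order of Algorithm 1, although the sharpness constant of that example depends on $\eta_2$. Theorem 5.1 does need $\eta_2\Lambda$ to be large. We do not know whether a restriction of this kind would force the iterates of the linear variant to converge.

Our lower bounds use linear models. They do not describe the quadratic interpolation models also tested in [8], or the methods of [10]. Finally, (13) shows that one turn around the circle reduces $u$ by many orders of magnitude. In floating-point arithmetic one should therefore expect to see the slow rate rather than the winding.
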